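# Performance Profiles in One-Way Trading: A Short Proof of the Feasibility Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A performance profile specifies the ratio that a learning-augmented algorithm must achieve at each value of the prediction error. Angelopoulos, Dürr, Elenter and Lefki showed that, for one-way trading, one can decide in linear time whether a profile is feasible and, if so, construct an online algorithm that respects it. We give a short, self-contained proof of this theorem. Each level of guaranteed profit has a *deadline*, namely the exchange rate by which it must be reached. A profile is feasible exactly when the budget suffices to buy every level at its deadline. Both directions follow from one accounting identity, without differential equations or reductions to special inputs or algorithms. The criterion holds for arbitrary profiles, and it also yields short proofs of brittleness and dominance for Pareto-optimal algorithms.

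## 1 Introduction

Learning-augmented online algorithms [10, 11] receive a prediction about their input, which may be wrong. They are often compared by their *consistency*, the ratio achieved when the prediction is exact, and their *robustness*, the ratio achieved regardless of the prediction. These two numbers say little about predictions that are almost right.

Angelopoulos, Dürr, Elenter and Lefki [2] studied this issue in *one-way trading*, where a unit budget is converted to another currency at rates revealed online. They observed that an optimal tradeoff between consistency and robustness forces *brittleness*: an arbitrarily small error can be as harmful as an adversarial prediction. They proposed instead to let the user prescribe a *profile*, which bounds the performance ratio at each value of the maximum rate. Their central theorem determines which profiles can be met.

The proof in [2] first restricts attention to continuously increasing inputs and to threshold algorithms. It then translates the profile into constraints on a threshold function and solves a differential equation on each interval. The solutions are joined in two different ways, depending on the direction of the profile. Finally, the resulting function is argued to use the least possible budget. We show that these steps can be avoided.

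### 1.1 Contribution

Our main contribution is a new proof of the feasibility theorem of [2], stated here as Theorem 3.1. The entire proof is in Section 4. We show that a profile $F$ is feasible if and only if

$$\int_1^\infty \frac{dz}{d(z)-1}\le 1,\qquad\text{where } d(z)=\inf\{p: p/F(p)>z\}.$$

The function $F$ need not be unimodal or piecewise constant. If it has $l$ steps, the integral is a sum of at most $l$ elementary terms.

In Section 5 we apply the same argument to the other two results of [2] on one-way trading: brittleness, in a form suited to finite inputs, and the dominance of their adaptive algorithm. Neither that section nor the appendices are needed for the main theorem.

As for techniques, the simplification comes from the choice of variable. We account for the budget by *guaranteed profit*, rather than by time, rate or utilization. The budget that any algorithm spends on any input is then an integral of the above form, and two such integrals can be compared pointwise. The only theorem of analysis that we invoke is monotone convergence.

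**Related work.** Our online algorithm is the *threat-based* rule of El-Yaniv, Fiat, Karp and Turpin [8], with a target ratio that depends on the rate. The adversary that raises the rate and then drops it to the minimum is also theirs. Related rules appear in the risk–reward framework of al-Binali [1], in the work of Lin et al. [9], and in the adaptive algorithm of [2]. Sun et al. [12] prove lower bounds against arbitrary algorithms through an integral inequality for the utilization. Pareto-optimal algorithms were given in [13], and smoothness in related search problems is studied in [3, 4, 5].

The closest antecedent of our criterion comes from game-theoretic probability. Dawid et al. [6, 7] show that an investor can guarantee an increasing function $G$ of the running maximum of a price if and only if $\int_1^\infty G(x)x^{-2}\,dx\le1$. See [7, Corollary 5.4] for non-monotone $G$. Their trading protocol is different, but our criterion takes an analogous form after a shift of the rates and an integration by parts. We therefore do not claim this type of criterion as new. Their direct proof represents $G$ by a measure, mixes stopping strategies according to that measure, and obtains necessity by a separate martingale or backward-induction argument. The same weight $x^{-2}$ is used for auctions with predictions in [14]. Our proof uses none of these results.

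## 2 Preliminaries

An input is a finite sequence $\sigma=p_1,\dots,p_n$ of rates in $[1,M]$, where $M>1$ is known. Upon seeing $p_j$, an online algorithm $A$ exchanges an amount $x_j\ge0$ out of a total budget of 1. It learns that a rate is the last one only when that rate appears, and it must then exchange everything that remains. Its profit is $A(\sigma)=\sum_j p_jx_j$. The offline optimum is $p^*_\sigma=\max_j p_j$, and the *performance ratio* is $p^*_\sigma/A(\sigma)$.

After step $j$, the *utilization* is $w_j=\sum_{i\le j}x_i$ and the accrued profit is $s_j=\sum_{i\le j}p_ix_i$. We call $y_j=s_j+1-w_j$ the *level* of the algorithm. It is the profit obtained if the remaining budget is exchanged at rate 1. Thus

$$y_0=1,\qquad y_j=y_{j-1}+(p_j-1)x_j,\qquad A(\sigma)=y_n. \tag{2.1}$$

We consider deterministic algorithms. This also covers the expected profit of randomized ones, since each $x_j$ may be replaced by its expectation. As in [2], arithmetic operations, comparisons and logarithms take unit time. We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

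## 3 Performance Profiles

**Definition 3.1.** A *profile* is any function $F:[1,M]\to[1,\infty)$. An online algorithm $A$ *respects* $F$ if $p^*_\sigma/A(\sigma)\le F(p^*_\sigma)$ for every input $\sigma$. The profile is *feasible* if such an algorithm exists.

**Definition 3.2.** A *step profile* over $l$ intervals is given by a partition of $[1,M]$ into consecutive non-empty intervals $I_1,\dots,I_l$. The interval $I_i$ has endpoints $q_i\le q_{i+1}$, and $F$ takes a constant value $t_i$ on it.

The profiles of [2] are the step profiles whose values decrease up to the interval containing the prediction and increase afterwards. Requiring $t_i\ge1$ loses nothing: no algorithm has a ratio below 1, so other profiles can be rejected in a single scan. To leave the endpoint $M$ unconstrained, set $F(M)=M$.

The following is the main theorem. It will follow from Theorem 4.1 by evaluating an integral.

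**Theorem 3.1** ([2, Theorem 3.2]). *The feasibility of a step profile $F$ over $l$ intervals can be decided in time $O(l)$. If $F$ is feasible, then an explicit online algorithm, namely Algorithm 1, respects it.*

## 4 Profile-Based Algorithms

Consider a run of any algorithm on any input. If $y_{j-1}\le z<y_j$, we say that the algorithm *buys level $z$* in step $j$, at rate $\pi(z)=p_j$.

**Lemma 4.1.** *The total amount exchanged at rates above 1 in steps $i+1,\dots,j$ equals*
$$\int_{y_i}^{y_j}\frac{dz}{\pi(z)-1}.$$

*Proof.* By (2.1), a step $k$ with $p_k>1$ contributes $(y_k-y_{k-1})/(p_k-1)=x_k$. A step with $p_k=1$ buys no level. ∎

Given a profile $F$, define the *deadline* of a level $z\ge1$ and the *cost* of $F$ by

$$d(z)=\inf\{p\in[1,M]: p/F(p)>z\},\qquad W(F)=\int_1^\infty\frac{dz}{d(z)-1}.$$

Since $d$ is non-decreasing, $W(F)\in[0,\infty]$ is well defined.

> **Algorithm 1** THREAT (online strategy for $F$)
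>
> At rate $p$ and current level $y$, exchange $\dfrac{p/F(p)-y}{p-1}$ if $p/F(p)>y$, and nothing otherwise.
>
> At the last rate, also exchange whatever remains.

Since $F(1)\ge1$, the first rule never trades at rate 1.

**Theorem 4.1.** *A profile $F$ is feasible if and only if $W(F)\le1$. In that case THREAT respects $F$.*

The intuition is that a level costs less budget at a higher rate. THREAT never buys a level before its deadline, whereas on a slowly increasing input no algorithm can afford to wait beyond it.

*Proof.* Suppose that $W(F)\le1$, and run the first rule of THREAT on any input, ignoring the budget. If it buys level $z$ at rate $p$, then $z<p/F(p)$. Hence
$$\pi(z)\ge d(z).$$
By Lemma 4.1 it exchanges at most $W(F)\le1$ in total, so the budget suffices. Once the maximum rate $p^*$ has appeared, the level is at least $p^*/F(p^*)$, and levels never decrease. Thus THREAT respects $F$.

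Conversely, suppose that $A$ respects $F$. Take any finite set of rates $S=\{p_1<\dots<p_m\}$, and run $A$ on $p_1,\dots,p_m,1$. On the input $p_1,\dots,p_j,1$, it makes the same first $j$ decisions and earns $y_j$. Therefore $y_j\ge p_j/F(p_j)$. So every level $z<p_j/F(p_j)$ is bought at a rate at most $p_j$. In other words, whenever the right-hand side below is finite, $z$ is bought and
$$\pi(z)\le d_S(z):=\inf\{p\in S: p/F(p)>z\}.$$
Lemma 4.1 gives
$$\int_1^\infty\frac{dz}{d_S(z)-1}\le1. \tag{4.1}$$

Now let $S$ grow, one point at a time, to a countable set $Q$ such that the points $(q,F(q))$, $q\in Q$, are dense in the graph of $F$. For a step profile, take the rationals in $[1,M]$ and the endpoints $q_i$. In general, $Q$ exists because every subset of the plane is separable. If $p/F(p)>z$, then points of $Q$ arbitrarily close to $p$ satisfy the same inequality. Hence $d_S(z)$ decreases to $d(z)$ for every $z$, and monotone convergence in (4.1) gives $W(F)\le1$. ∎

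*Proof of Theorem 3.1.* It remains to compute $W(F)$ for a step profile. Let
$$b_0=1,\qquad b_i=\max\{b_{i-1},\,q_{i+1}/t_i\}.$$
The interval $I_i$ contains a rate $p>t_iz$ exactly when $q_{i+1}/t_i>z$. For $z\in[b_{i-1},b_i)$, it is the first interval with this property, so $d(z)=\max\{q_i,t_iz\}$. For $z\ge b_l$ there is no such interval, and $d(z)=\infty$. Writing $a_i=\max\{b_{i-1},q_i/t_i\}$, we obtain

$$W(F)=\sum_{i=1}^l\int_{b_{i-1}}^{b_i}\frac{dz}{\max\{q_i,t_iz\}-1}
=\sum_{i:\,b_i>b_{i-1}}\left(\frac{a_i-b_{i-1}}{q_i-1}+\frac1{t_i}\ln\frac{q_{i+1}-1}{t_ia_i-1}\right). \tag{4.2}$$

Here the first fraction is omitted if $a_i=b_{i-1}$, and the logarithm is infinite if $t_ia_i=1$. The sum can be computed and compared with 1 in time $O(l)$. ∎

**Remark 4.1.** For the constant profile $r\in(1,M)$, the criterion reads $\frac1r\ln\frac{M-1}{r-1}\le1$. Equality gives the optimal competitive ratio $r^*>1$ of [8].

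**Remark 4.2** (Appendix A). The sum (4.2) is the value $w_{l+1}$ computed by the algorithm PROFILE of [2], provided that PROFILE skips the intervals with $b_i=b_{i-1}$, a correction that its pseudocode needs. Its threshold function is $d$, expressed in terms of utilization. We thus also recover Theorem 4.1 and Corollary 4.1 of [2].

## 5 Brittleness and Dominance of Pareto-Optimal Algorithms

Fix a prediction $\hat p\in[1,M]$ and a number $r\ge r^*$. An algorithm is *$r$-robust* if it respects the constant profile $r$. Its *consistency* is the supremum of its ratios over inputs with $p^*_\sigma=\hat p$. It is *Pareto-optimal* if it is $r$-robust and has the least consistency among such algorithms.

**Theorem 5.1** (Appendix B; cf. [2, Theorem 3.1]). *Let $\hat p\ge r$ and $\epsilon>0$. For every Pareto-optimal algorithm, the supremum of its ratios over inputs with $\hat p-\epsilon\le p^*_\sigma<\hat p$ equals $r$.*

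The statement in [2] has no condition on $\hat p$, and asks for a ratio exactly equal to $r$. Appendix B explains why both changes are needed for finite inputs.

Next, let
$$R(y)=\frac1r\max\left\{0,\ \ln\frac{M-1}{ry-1}\right\}.$$
This is $\int_y^\infty dz/(d(z)-1)$ for the constant profile $r$. Call a state $(y,w)$ *safe* if $w+R(y)\le1$. In these terms, the adaptive algorithm of [2] reads as follows.

> **Algorithm 2** ADA-PO
>
> At a non-final rate $p<\hat p$, move as THREAT does for the constant profile $r$.
>
> At a non-final rate $p\ge\hat p$, exchange the largest amount that leaves the state safe.
>
> At the last rate, exchange whatever remains.

An algorithm *dominates* another on $\sigma$ if its vector of accrued profits $(s_j)_{j:\,p_j\ge\hat p}$ is lexicographically at least as large.

**Theorem 5.2** (Appendix B; [2, Theorem 5.1]). *ADA-PO is Pareto-optimal, and it dominates every $r$-robust algorithm on every input.*

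## 6 Discussion

The proof uses two features of one-way trading. The guaranteed profit is a single non-decreasing quantity, and the budget needed to raise it depends only on the current rate. The shape of the profile matters only when the integral is evaluated. In particular, continuous profiles can be treated directly, without approximation by step functions. It would be interesting to find a similar account for two-way trading, where the guaranteed profit can decrease.

## References

[1] S. al-Binali. A risk–reward framework for the competitive analysis of financial games. *Algorithmica* 25, 1999.

[2] S. Angelopoulos, C. Dürr, A. Elenter, Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. *NeurIPS*, 2024. We refer to the version arXiv:2408.04122.

[3] S. Angelopoulos, C. Dürr, G. Melidi. Decision-theoretic approaches for improved learning-augmented algorithms. arXiv:2501.17701, 2025.

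[4] Z. Benomar, L. Croissant, V. Perchet, S. Angelopoulos. Pareto-optimality, smoothness, and stochasticity in learning-augmented one-max-search. arXiv:2502.05720, 2025.

[5] Z. Benomar, V. Perchet. On tradeoffs in learning-augmented algorithms. arXiv:2501.12770, 2025.

[6] A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics and Probability Letters* 81, 2011. arXiv:1005.1811.

[7] A. P. Dawid, S. de Rooij, P. Grünwald, W. M. Koolen, G. Shafer, A. Shen, N. Vereshchagin, V. Vovk. Probability-free pricing of adjusted American lookbacks. arXiv:1108.4113, 2011.

[8] R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica* 30:101–139, 2001.

[9] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, Y. Xiao. Competitive online optimization under inventory constraints. arXiv:1901.09161, 2019.

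[10] T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *Journal of the ACM* 68(4), 2021.

[11] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.

[12] B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, D. H. K. Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. arXiv:2010.00412, 2020.

[13] B. Sun, R. Lee, M. Hajiesmaili, A. Wierman, D. H. K. Tsang. Pareto-optimal learning-augmented algorithms for online conversion problems. *NeurIPS*, 2021.

[14] M. Sundar, A. Sun, S. Prasad, D. Sharma. Auctions with price predictions. arXiv:2609.38554, 2026.

# Appendix

## A Details from Section 4

**The value computed by PROFILE.** In this paragraph, $s$, $w_i$ and $\rho_i$ are the variables of [2, Algorithm 1]. Suppose that iteration $i$ starts with $s+1-w_i=b_{i-1}$, as it does for $i=1$. Then $\rho_i=t_ib_{i-1}$. If $\rho_i<q_{i+1}$, the iteration adds the $i$-th summand of (4.2) to the utilization and ends at level $q_{i+1}/t_i=b_i$. Its two branches correspond to $a_i=b_{i-1}$ and $a_i>b_{i-1}$. If $\rho_i\ge q_{i+1}$, then $b_i=b_{i-1}$, and the iteration should leave the profit and utilization unchanged. With this convention, $w_{l+1}=W(F)$.

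The convention is necessary, since otherwise a negative logarithm may be added. For example, take $(q_1,q_2,q_3)=(1,9,10)$ and $(t_1,t_2)=(2,4)$. Then $W(F)=\frac12\ln8>1$, whereas the unmodified pseudocode computes $\frac12\ln8+\frac14\ln\frac9{17}<1$.

**The threshold function.** Let $F$ be a feasible step profile. The map $U(y)=\int_1^y dz/(d(z)-1)$ is an increasing bijection from $[1,b_l]$ to $[0,W(F)]$. Define $\Phi(U(z))=d(z)$ for $z<b_l$. Then $\Phi$ equals $q_i$ on $[U(b_{i-1}),U(a_i))$, and
$$\Phi(u)=1+(t_ia_i-1)\,e^{t_i(u-U(a_i))}\qquad\text{on }[U(a_i),U(b_i)).$$
This is the threshold function constructed in [2].

At rate $p$, the associated algorithm raises its utilization to cover all $u$ with $\Phi(u)\le p$. Each such portion $u$ of the budget is thus exchanged at a rate at least $\Phi(u)$. If $y=p/F(p)>1$, then $d(z)\le p$ for all $z<y$, so the utilization reaches at least $U(y)$. The level is then at least
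$$1+\int_0^{U(y)}(\Phi(u)-1)\,du=1+\int_1^y dz=y. \tag{A.1}$$
Hence this algorithm also respects $F$.

## B Details from Section 5

*Proof of Theorem 5.1.* Let $A$ be Pareto-optimal, with consistency $c\le r$. Let $F_c$ be the profile equal to $c$ at $\hat p$ and to $r$ elsewhere. Its deadline $d_c(z)$ equals $\min\{rz,\hat p\}$ for $z<\hat p/c$. For all other $z$, it equals the deadline of the constant profile $r$. In particular, $d_c(z)\ge\min\{rz,\hat p\}\ge r$ for all $z\ge1$.

Suppose that the theorem fails. Then $A$ respects the profile $F'$ obtained by lowering $F_c$ to some $r'\in(1,r)$ on the rates in $[\hat p-\epsilon,\hat p)$. The deadlines of $F'$ satisfy $d'\le d_c$. Moreover, on the non-empty interval $\max\{1,(\hat p-\epsilon)/r'\}<z<\hat p/r'$, we have
$$d'(z)\le r'z<\min\{rz,\hat p\}\le d_c(z).$$
By Theorem 4.1, $W(F_c)<W(F')\le1$.

Since $W(F_1)\ge\int_1^{\hat p}dz/(\hat p-1)=1$, it follows that $c>1$. Lowering $c$ to $c'\in(1,c)$ changes only the deadlines of levels in $[\hat p/c,\hat p/c')$. It therefore raises the cost by at most $(\hat p/c'-\hat p/c)/(r-1)$. Thus $F_{c'}$ is feasible for some $c'<c$, contradicting Pareto-optimality. ∎

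The condition $\hat p\ge r$ is needed because a performance ratio never exceeds $p^*_\sigma$. To see that the supremum need not be attained, take $\hat p>r$ and the threshold algorithm of Appendix A for $F_c$, which is Pareto-optimal. Its threshold is strictly increasing near 0. On a finite input with $p^*_\sigma>r$, it therefore exchanges a positive amount at rates strictly above the threshold. Its level then exceeds the bound (A.1), and its ratio is below $r$.

*Proof of Theorem 5.2.* Write $A$ for ADA-PO, and let $B$ be any $r$-robust algorithm. Primed quantities refer to $B$, and deadlines refer to the constant profile $r$.

*Robust algorithms stay safe.* After every step $i$ we have $y'_i\ge p_i/r$, since the input either ends there or could end next with rate 1. After a non-final step $i$, the input could also continue with any finite set $S$ in increasing order, followed by 1. As in the proof of Theorem 4.1, Lemma 4.1 gives
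$$\int_{y'_i}^\infty\frac{dz}{d_S(z)-1}\le1-w'_i.$$
In the limit, $w'_i+R(y'_i)\le1$.

*ADA-PO is robust.* The initial state is safe because $r\ge r^*$. A move of THREAT from level $y$ to level $y^+$ costs at most $R(y)-R(y^+)$, so it preserves safety. Hence $A$ can always afford this move, and always exchanges at least that much. It follows that $y_i\ge p_i/r$ for every $i$.

*The first high rate.* Let $j$ be the first step with $p_j\ge\hat p$. If there is none, dominance holds trivially. We claim that $y'_j\le y_j$. Suppose that $y'_j>y_j$, which forces $p_j>1$.

If $A$ buys level $z$ in step $i\le j$, then $p_i$ is the highest rate so far and $z<y'_i$. This is clear for $i=j$. For $i<j$, it follows from
$$p_k/r\le y_{i-1}\le z<y_i=p_i/r\le y'_i\qquad(k<i).$$
So $B$ buys each level below $y_j$ at a rate no higher than $A$ does. It buys the levels in $[y_j,y'_j)$ at rates at most $p_j$. Since $A$ has exchanged nothing at rate 1, Lemma 4.1 gives
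$$w'_j\ge w_j+\delta,\qquad\text{where }\delta=\frac{y'_j-y_j}{p_j-1}>0.$$
If step $j$ is final, this contradicts $w_j=w'_j=1$. Otherwise, $A$ could have exchanged $\delta$ more and reached the safe state $(y'_j,w_j+\delta)$, contrary to its definition. The claim follows.

*Pareto-optimality.* Suppose that $p^*_\sigma=\hat p$. Let $\sigma'=\sigma$ if step $j$ is final, and $\sigma'=p_1,\dots,p_j,1$ otherwise. Then $p^*_{\sigma'}=\hat p$ and $A(\sigma)\ge y_j\ge y'_j=B(\sigma')$. So the consistency of $A$ is at most that of $B$.

*Dominance.* If step $j$ is final, then $s'_j=y'_j\le y_j=s_j$, and we are done. Otherwise, the maximality of the exchange and the continuity of $R$ give $w_j+R(y_j)=1$. Hence
$$w'_j\le1-R(y'_j)\le1-R(y_j)=w_j.$$
Since $s=y-1+w$, either $s_j>s'_j$ or the two states coincide.

Suppose that the algorithms share a state with $w+R(y)=1$ before a later non-final rate $p$. If $p<\hat p$, then $p<ry$, and an exchange $x>0$ lowers $R$ by at most $(p-1)x/(ry-1)<x$. Such an exchange is unsafe, so neither algorithm trades. If $p\ge\hat p$, then $A$ exchanges at least as much as $B$. Either $A$ moves strictly ahead in accrued profit, or the two again share a state with $w+R(y)=1$. At the last rate, equal states give equal profits. Thus the first difference between the two profit vectors, if there is one, favors $A$. ∎
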